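\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\def\bbeta{{\bm\beta}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\cH{{\mathcal H}}
\def\cS{{\mathcal S}}
\newcommand{\head}[1]{\par\medskip{\bf #1}}

\begin{document}
\title{\large\bf Treatment Effects for Heterogeneous Matched Pairs Data:\\ Identification Within a Factor of Two under Log-Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary responses of matched pairs are often modelled with an unobserved group effect. Unless the errors are logistic, the treatment effect is then in general not identified. We determine how large the ambiguity can be. If the errors and the group effects have log-concave distributions, the treatment effect is identified within a factor of $2$, and this constant is best possible. The group effects may have any mean and any variance, and their distribution may vary arbitrarily with the covariates. The exact factor is $\sqrt2$ for the probit link and $1/\log 2$ for the complementary log-log link. For the probit link we give an explicit estimator, based on the $2\times2$ table alone, whose limit is within a factor $2^{1/4}$ of the truth. No estimator can guarantee a smaller factor. We also show that the normal random effects estimator, however misspecified within the log-concave class, is asymptotically wrong by at most the identification factor of its link.
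\end{abstract}

\section{Introduction}
Studies of twins, siblings and matched patients compare a treated subject with a control who shares the same unobserved background. For binary responses, the usual model for a pair $(A,B)$ is
\begin{equation}
Y^A=I(\bbeta^\top\bx^A+\lambda D+\tau+\epsilon^A>0),\qquad
Y^B=I(\bbeta^\top\bx^B+\lambda(1-D)+\tau+\epsilon^B>0),\label{M}
\end{equation}
where $D$ indicates that $A$ is treated, $\tau$ is the group effect, and $\epsilon^A,\epsilon^B$ are independent errors with a known distribution. The same equations describe a binary panel with two periods. The aim is to learn the treatment effect $\lambda$ without knowing the distribution of $\tau$.

For logistic errors this is achieved by conditional likelihood (Chamberlain, 1980). Chamberlain (2010) showed that, with bounded covariates, identification can fail for every other link. Manski (1987) and Zhu (2023) gave conditions on the covariates which identify $(\bbeta,\lambda)$ up to a positive multiple, leaving its size open. Davezies {\it et al.} (2023) obtained moment conditions for further links from three or more observations per group. Honor\'e and Tamer (2006), Chernozhukov {\it et al.} (2013) and Botosaru {\it et al.} (2026) developed methods for computing identified sets in binary panels, and found them to be small in many examples. Those computations concern one distribution of the data at a time.

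In practice one often takes $\tau$ to be normal, as in Heckman (1978). Neuhaus {\it et al.} (1994) showed that a wrong mixing distribution can be harmless for logistic matched pairs. Beyond that case its effect is debated; see Heagerty and Kurland (2001) and McCulloch and Neuhaus (2011). For the probit link, Gao {\it et al.} (2017) and Wang {\it et al.} (2017) replaced the distribution of $\tau$ by a flat one, and proved consistency when the variance of $\tau$ tends to infinity. Two observations in Wang {\it et al.} (2017) are the starting point of this article. Their estimator does well in simulations even when the variance is small, which their theory does not explain. They also note that a large {\it mean} of $\tau$, that is, a rare outcome, hides the treatment effect just as a large variance does, but their theorems do not cover this case. We therefore ask what can be guaranteed for all means and all variances at once.

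We answer this question when the errors and the group effects are log-concave. The supremum of the ratio between two treatment effects that produce the same distribution of the data is as follows.
\begin{center}
\begin{tabular}{l|cccc}\hline
link & logit & probit & complementary log-log & all log-concave links\\ \hline
exact factor & $1$ & $\sqrt2$ & $1/\log2$ & $2$\\ \hline
\end{tabular}
\end{center}
To our knowledge only the first entry was known. Some shape condition is needed, since the probit factor becomes infinite if $\tau$ is only assumed to be unimodal.

The identification results, the probit estimator and its optimality are stated in Section 2. Existing estimators are examined in Section 3, and two data sets in Section 4. Section 5 concludes, and all proofs are in the Appendix.

\section{Models and Estimator}
Let $\bz=(\bx^A,\bx^B,D)$. The variables $-\epsilon^A$ and $-\epsilon^B$ are independent of each other and of $(\bz,\tau)$, with distribution function $F$. Let $\cH$ be the class of log-concave distributions on the line, point masses included. It contains all normal, logistic, Laplace, uniform, exponential and extreme value distributions, and their truncations to intervals.

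\head{Assumption:} $F$ has a positive log-concave density $f$, and the conditional distribution of $\tau$ given $\bz$ belongs to $\cH$.
\medskip

The condition on $F$ is in force throughout. The conditional distributions of $\tau$ at different values of $\bz$ need not be related in any way. Fix $\bz$, absorb $\bbeta^\top\bx^B+\lambda(1-D)$ into $\tau$, and call the resulting distribution $H$. Put
$$
\delta=\bbeta^\top(\bx^A-\bx^B)+\lambda(2D-1),\qquad U=F(\tau+\delta),\qquad V=F(\tau).
$$
The data identify the table $p=p(\delta,H)$ with entries
$$
p_{jk}=P(Y^A=j,Y^B=k\mid\bz)=E\big[U^j(1-U)^{1-j}V^k(1-V)^{1-k}\big],\qquad j,k\in\{0,1\}.
$$
Since $p_{10}-p_{01}=E(U-V)$, the table determines the sign of $\delta$. The ambiguity in its size is measured by
$$
C(F)=\sup\{\delta'/\delta:\ \delta>0,\ H,H'\in\cH,\ p(\delta,H)=p(\delta',H')\}.
$$

\head{Theorem 1.} (Identification within a factor of two)
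\begin{description}
\item (a) Let $H\in\cH$ and let $H'$ be any distribution. If $p(\delta,H)=p(\delta',H')$, then $|\delta'|\le2|\delta|$. In particular $C(F)\le2$.
\item (b) The supremum of $C(F)$ over all $F$ with a positive log-concave density is $2$.
\item (c) $C(F)=1$ if and only if $F$ is logistic, up to location and scale.
\end{description}

Part (c) is the argument of Chamberlain (2010) carried out inside $\cH$; the new statements are (a) and (b). They apply to Model (\ref{M}) at each $\bz$. If two parameter values give the same distribution of the data under the Assumption, their indices $\delta$ agree within a factor $C(F)$ almost surely, and by continuity on the whole support of $(\bx^A-\bx^B,D)$. Hence $\lambda$ is identified within a factor $C(F)$ whenever $0$ is in the support of $\bx^A-\bx^B$. So is the whole vector $(\bbeta,\lambda)$ whenever its direction is identified and the index is not almost surely zero. Taking $\bbeta=0$ shows that no design for the covariates lowers the worst case for $\lambda$.

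For the probit link the bounds can be made explicit. Given a table with positive entries, let
$$
c=\min(p_{11},p_{00}),\qquad a=p_{10}+c,\qquad b=p_{01}+c,\qquad \rho=\log(a/b).
$$
Let $\kappa>0$ be the unique solution of
\begin{equation}
c=a\,\Phi\Big(-\kappa-\frac{\rho}{2\kappa}\Big)+b\,\Phi\Big(-\kappa+\frac{\rho}{2\kappa}\Big),\label{BS}
\end{equation}
and define
$$
\Lambda(p)=\frac{\rho}{\sqrt2\,\kappa}.
$$
This amounts to fitting an improper exponential density for $\tau$ to the two discordant cells and the rarer concordant cell. The flat density of Wang {\it et al.} (2017) is the case of exponent zero. Equation (\ref{BS}) is a form of the formula of H\"usler and Reiss (1989), and of the Black and Scholes (1973) formula with implied volatility $2\kappa$; the relation between these two is discussed in arXiv:2612.44673.

For $\sigma>0$, let $\cS_\sigma$ be the class of distributions with a positive density $h$ such that $\log h(t)+t^2/(2\sigma^2)$ is convex. It contains the distribution of any variable with an independent additive $N(0,\sigma^2)$ component, and it places no restriction on location. Let $\cS_0$ be the class of all distributions, and put
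$$
C_\sigma=\sqrt{1+\frac1{1+2\sigma^2}},\qquad \sigma\ge0.
$$

\head{Theorem 2.} (Probit link) Let $F=\Phi$, $\sigma\ge0$ and $p=p(\delta,H)$. Then $\Lambda(p)$ has the sign of $\delta$, and the following hold.
\begin{description}
\item (a) If $H\in\cH$, then $|\Lambda(p)|\le|\delta|$.
\item (b) If $H\in\cS_\sigma$, then $|\delta|\le C_\sigma|\Lambda(p)|$. In particular $|\delta|\le\sqrt2\,|\Lambda(p)|$ for every $H$.
\item (c) For every $\delta'>0$ and $1\le K<C_\sigma$, there exist $0<\delta<\delta'/K$ and $H,H'\in\cH\cap\cS_\sigma$ with $p(\delta,H)=p(\delta',H')$.
\end{description}
Consequently $C(\Phi)=\sqrt2$.

\head{Theorem 3.} (Complementary log-log link) Let $F(t)=1-\exp(-e^t)$, $\delta>0$, $H\in\cH$, and
$$
r=\frac{\log(1+p_{10}/p_{00})}{\log(1+p_{01}/p_{00})}.
$$
Then $(\log2)\log r\le\delta\le\log r$. Moreover $C(F)=1/\log2$.
\medskip

We turn to estimation. Consider $n$ independent pairs without covariates, or from one stratum of exactly matched pairs. Label the treated subject $A$, so that $\delta=\lambda$, and let $H$ be the distribution of the group effect. Let $\hat p$ be the table of sample proportions. For the probit link we propose
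$$
\hat\Lambda=\Lambda(\hat p),\qquad \hat\lambda_\sigma=C_\sigma^{1/2}\hat\Lambda,
$$
with $\hat\Lambda=0$ if a cell is empty. If only log-concavity is assumed, the estimator is $\hat\lambda_0=2^{1/4}\hat\Lambda$.

\head{Theorem 4.} (Optimality) Let $F=\Phi$ and $\sigma\ge0$, and consider the models with $\lambda\ne0$ and $H\in\cH\cap\cS_\sigma$.
\begin{description}
\item (a) In each of them, $\hat\lambda_\sigma/\lambda$ converges almost surely to a number in $[C_\sigma^{-1/2},C_\sigma^{1/2}]$.
\item (b) For $1\le K<C_\sigma^{1/2}$ there are two of them such that, for every $n$ and every estimator $\tilde\lambda$, at least one gives $P(K^{-1}\le\tilde\lambda/\lambda\le K)\le1/2$.
\end{description}

For $\sigma=0,1,2,5$ the optimal factor $C_\sigma^{1/2}$ is $1.189$, $1.075$, $1.027$ and $1.005$. Thus moderate heterogeneity already comes close to point identification. The next result needs no knowledge of $\sigma$ and allows the mean of $\tau$ to move with $n$.

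\head{Theorem 5.} (Consistency) Let $F=\Phi$ and $H\in\cH\cap\cS_\sigma$. Whenever no cell is empty,
$$
|\hat\Lambda-\lambda|\le\frac{|\lambda|}{2+4\sigma^2}+5\max_{j,k}\Big|\log\frac{\hat p_{jk}}{p_{jk}}\Big|.
$$
Hence, for fixed $\lambda$ and any $H_n\in\cH\cap\cS_{\sigma_n}$ with $\sigma_n\to\infty$ and $N_n=n\min_{j,k}p_{jk}\to\infty$, we have $\hat\Lambda-\lambda=O_p(\sigma_n^{-2}+N_n^{-1/2})$.
\medskip

Theorem 2 also gives inference that is valid for every $n$. Take any confidence region for the multinomial vector $p$. The union, over the positive tables in this region, of the intervals with endpoints $\Lambda(p)$ and $C_\sigma\Lambda(p)$ covers $\lambda$ with at least the same probability.

\section{Comparisons}
We keep the setting of Theorems 4 and 5. The estimator of Wang {\it et al.} (2017) converges to the solution $x$ of
$$
\frac{G(-x)}{G(x)}=\frac{p_{10}}{p_{01}},\qquad G(x)=e^{-x^2/4}-\sqrt\pi\,x\,\Phi(-x/\sqrt2),
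$$
and the conditional logit estimator converges to $\log(p_{10}/p_{01})$. In the probit model with $\lambda>0$ and $H=N(\mu,\sigma^2)$,
$$
\frac{p_{10}}{p_{01}}\ge\frac{p_{10}+p_{11}}{p_{01}+p_{11}}
=\frac{\Phi\{(\mu+\lambda)/\sqrt{1+\sigma^2}\}}{\Phi\{\mu/\sqrt{1+\sigma^2}\}}\longrightarrow\infty\qquad(\mu\to-\infty).
$$
So both estimators have unbounded asymptotic bias as $\mu$ varies, however large $\sigma$ is. The concordant pairs, which they discard, are what allows $\hat\Lambda$ to correct for a rare outcome.

The normal random effects estimator uses the whole table. Let $\hat\lambda_H$ be obtained by maximizing, to within $o(n)$, the log-likelihood of the working model $\tau\sim N(\mu,s^2)$ over $\lambda$, $\mu$ and $s\ge0$.

\head{Theorem 6.} (Misspecified normal group effects)
\begin{description}
\item (a) For every $F$, $H\in\cH$ and $\lambda\ne0$, almost surely
$$
1/C(F)\le\liminf_n\hat\lambda_H/\lambda\le\limsup_n\hat\lambda_H/\lambda\le C(F).
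$$
\item (b) Let $F=\Phi$. For every $\lambda>0$ and $K>0$ there are a unimodal $H$, a normal $H'$ and $\lambda'>K\lambda$ such that $p(\lambda,H)=p(\lambda',H')$.
\end{description}

For the logit link, part (a) gives the consistency found by Neuhaus {\it et al.} (1994). Part (b) shows that log-concavity cannot be replaced by unimodality in Theorem 1(a).

\section{Applications}
We illustrate the probit bounds with the two data sets printed in Wang {\it et al.} (2017), using the thresholds stated there. The samples are small, and the intervals below are plug-in estimates of bounds which do not include sampling error.

\subsection{Blood lead levels}
There are 33 pairs of children, and the response is a lead level above 16 $\mu$g/dl. The counts are $(n_{10},n_{01},n_{11},n_{00})=(15,1,13,4)$. We find $\rho=\log(19/5)$ and $\kappa\approx0.683$. The estimated bounds for $\lambda$ are $[1.38,1.96]$, and $\hat\lambda_0\approx1.64$.

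\subsection{Remission of acute leukaemia}
There are 21 pairs of patients, and the response is a recorded remission time above 12 weeks, with censoring ignored. The counts are $(11,3,1,6)$, so $\rho=\log3$ and $\kappa\approx1.435$. The estimated bounds are $[0.54,0.77]$, and $\hat\lambda_0\approx0.64$. The sample association within pairs is negative, which a common group effect cannot reproduce, so these figures should be read with caution.

\section{Conclusion}
Under log-concavity, matched pairs determine the treatment effect within a factor of two for every link, and within $\sqrt2$ for the probit link. In the probit case the best possible accuracy is attained by solving one scalar equation. The upper bounds carry over to larger matched sets and longer panels by selecting two members. We have not determined the best constants for those designs, nor studied estimation with continuous covariates.

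\section*{Appendix. Proofs}
The comparison of a log-concave density with an exponential one through sign changes is a classical device (Karlin and Studden, 1966). The extremal argument for Theorem 1(a) is in the spirit of the localization methods of Fradelizi and Gu\'edon (2004) and Eldan (2013).

Exchanging $A$ and $B$ changes the sign of $\delta$, and the case $\delta=0$ is trivial, so we assume $\delta>0$. We use three facts.
\begin{description}
\item (F1) Log-concavity is preserved by products, convolutions and weak limits (Saumard and Wellner, 2014). A log-concave density is at most the reciprocal of its standard deviation (Lov\'asz and Vempala, 2007, Lemma 5.5). It follows that $\{H\in\cH:\int w\,dH\ge\varepsilon\}$ is weakly compact if $\varepsilon>0$ and $w$ is continuous and vanishes at $\pm\infty$. Indeed, a fixed bounded interval then has probability bounded away from zero, which bounds first the standard deviation and then the mean.
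\item (F2) If $\omega\le0$ to the left of $t_0$, $\omega\ge0$ to the right, $\int\omega=0$ and $r$ is nonincreasing, then $\int\omega r=\int\omega\,\{r-r(t_0)\}\le0$.
\item (F3) (Reflection) Replacing $F(t)$ by $1-F(-t)$ and $\tau$ by $-\tau-\delta$ replaces $(U,V)$ by $(1-V,1-U)$. This exchanges $p_{11}$ and $p_{00}$ and keeps $p_{10}$, $p_{01}$ and $\delta$.
\end{description}
For $d>0$ let $R_d(b)=F(F^{-1}(b)+d)$, $0\le b\le1$. Its derivative at $b=F(t)$ is $f(t+d)/f(t)$, so $R_d$ is increasing and concave. Note that $U=R_\delta(V)$.

\head{Lemma A1.} Let $H\in\cH$, $0<b_1<b_2<1$, $0<a_1<a_2<1$ and $a_i>R_{2\delta}(b_i)$ for $i=1,2$. If $E(U-a_1)(V-b_2)=0$, then $E(U-a_2)(V-b_1)<0$.

{\bf Proof:} Define $t_A$ and $t_B$ by $F(t_A+\delta)=a_1$ and $F(t_B)=b_2$. The function
$$
\omega(t)=\{F(t+\delta)-a_1\}\{F(t)-b_2\}
$$
is negative strictly between $t_A$ and $t_B$ and positive outside the closed interval that they span. At both points $F(t)>b_1$ and $F(t+\delta)<a_2$. This settles the case of a point mass, which must be at $t_A$ or $t_B$.

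Otherwise $H$ has a density $h$. The integral $\int_{t_0}^\infty\omega h$ is nonpositive at $t_0=\min(t_A,t_B)$ and nonnegative at $t_0=\max(t_A,t_B)$. So for some $t_0$ between them, $\omega h$ integrates to zero on each side of $t_0$. It is enough to prove the conclusion for the restriction of $H$ to each side that has positive mass. Reflection, with $(a_1,a_2,b_1,b_2)$ replaced by $(1-b_2,1-b_1,1-a_2,1-a_1)$, preserves the hypotheses and both products, and exchanges the two sides. We may therefore assume that $h$ vanishes on $(-\infty,t_0]$. Then $V>b_1$ almost surely. Also $\omega h$ changes sign exactly once, at $\max(t_A,t_B)$, and this point is interior to the interval $\{h>0\}$.

If $t_B\le t_A$, apply (F2) to $\omega h$ with $r(t)=\{F(t)-b_1\}/\{F(t)-b_2\}$. This gives $E(U-a_1)(V-b_1)\le0$, and the conclusion follows from $a_2>a_1$.

If $t_A<t_B$, apply (F2) on $\{h>0\}$ with
$$
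r(t)=\frac{h(t+\delta)}{h(t)}\cdot\frac{F(t+\delta)-b_1}{F(t+\delta)-a_1}.
$$
Both factors are nonnegative and nonincreasing, the first by log-concavity and the second because $b_1<a_1$. We obtain
$$
\int_{\{h>0\}}h(t+\delta)\{F(t+\delta)-b_1\}\{F(t)-b_2\}\,dt\le0.
$$
If $h(t)=0<h(t+\delta)$, then $t<t_B$ and the integrand is negative. So the inequality holds with the integral over the whole line, which means
$$
E(V-b_1)\{F(\tau-\delta)-b_2\}\le0.
$$
Let $E^*$ be expectation with weight proportional to $V-b_1$. Since $U=R_{2\delta}(F(\tau-\delta))$, Jensen's inequality gives $E^*U\le R_{2\delta}(b_2)<a_2$, as required. \hfill$\Box$

\head{Lemma A2.} Let $H\in\cH$, $\delta'>2\delta$, $0<b_1<b_2<1$ and $a_i=R_{\delta'}(b_i)$. If $(EV,EU)=(1-w)(b_1,a_1)+w(b_2,a_2)$ with $w\in[0,1]$, then
$$
E(UV)<(1-w)a_1b_1+wa_2b_2.
$$

{\bf Proof:} Take points $(b_1',a_1')$ and $(b_2',a_2')$ on the line through $(b_1,a_1)$ and $(b_2,a_2)$. This line contains $(EV,EU)$, so $(EU-a_1')(EV-b_2')=(EU-a_2')(EV-b_1')$. Adding ${\rm Cov}(U,V)$ gives
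$$
E(U-a_1')(V-b_2')=E(U-a_2')(V-b_1')=:J.
$$
At the original points $J=E(UV)-(1-w)a_1b_1-wa_2b_2$. Suppose that this is nonnegative.

Slide the points outwards at constant speeds, so that the first reaches $b=0$ when the second reaches $a=1$. Beyond the chord, the line lies on or above the graph of the concave function $R_{\delta'}$. Hence, before the last moment, both points are in the open unit square and satisfy $a_i'\ge R_{\delta'}(b_i')>R_{2\delta}(b_i')$. At the last moment $J=E(U-1)V<0$. So $J=0$ at an earlier moment, which contradicts Lemma A1. \hfill$\Box$

\head{Proof of Theorem 1(a):} Suppose that $p(\delta,H)=p(\delta',H')$ with $\delta'>2\delta$. The mean of a bounded random vector lies in the convex hull of its range. So there are finitely many distinct points $(b_i,a_i)$, with $0<b_i<1$ and $a_i=R_{\delta'}(b_i)$, and probabilities $w_i$ such that
\begin{equation}
(EV,EU)=\sum_iw_i(b_i,a_i),\qquad E(UV)\ge\sum_iw_ia_ib_i.\label{rep}
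\end{equation}
Minimize the last sum over the $w_i$ subject to the first equation, and take a basic solution of this linear program. Then (\ref{rep}) holds with affinely independent points. A single point is impossible because $EU\le R_\delta(EV)<R_{\delta'}(EV)$, and two points are excluded by Lemma A2. So there are three, spanning a nondegenerate closed triangle $\Delta$.

Let $\ell$ be the affine function with $\ell(b_i,a_i)=a_ib_i$ for $i=1,2,3$. For $Q\in\cH$, write $E_Q$ for expectation when $\tau\sim Q$, with $\delta$ fixed, and put
$$
\Psi(Q)=E_Q\{UV-\ell(V,U)\},\qquad {\cal K}=\{Q\in\cH:(E_QV,E_QU)\in\Delta\}.
$$
On $\cal K$ we have $E_Q(U-V)\ge\min_i(a_i-b_i)>0$, so $\cal K$ is compact by (F1). By (\ref{rep}), $H\in\cal K$ and $\Psi(H)\ge0$. Among the maximizers of $\Psi$ on $\cal K$, choose $Q$ with the largest value of $E_QV$.

Since $\Psi(Q)\ge0$, Lemma A2 shows that $(E_QV,E_QU)$ is not on an edge of $\Delta$. Its barycentric coordinates $w_i'$ are therefore positive. Next, $Q$ is not a point mass, for otherwise
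$$
\Psi(Q)=\sum_iw_i'a_i\sum_iw_i'b_i-\sum_iw_i'a_ib_i=-\sum_{i<j}w_i'w_j'(a_i-a_j)(b_i-b_j)<0.
$$
For $\varepsilon>0$ define probability measures $Q_\pm(dt)\propto(1+e^{\mp\varepsilon t})^{-1}Q(dt)$. They are log-concave and tend to $Q$ as $\varepsilon\to0$, so they belong to $\cal K$ for small $\varepsilon$. The two weight functions sum to one, so $Q$ is a proper mixture of $Q_+$ and $Q_-$. As $\Psi$ is linear, both are maximizers. But $V$ and the weight defining $Q_+$ are strictly increasing in $\tau$, so $E_{Q_+}V>E_QV$. This contradicts the choice of $Q$. \hfill$\Box$
\medskip

The lower bounds on all three constants come from one construction. Let $\xi\sim N(0,\sigma^2)$, where $\sigma\ge0$. For a measure $\nu$ and an effect $\delta$, put
$$
(a,b,c)=\int E\big(F(t+\xi+\delta),\ F(t+\xi),\ F(t+\xi+\delta)F(t+\xi)\big)\,\nu(dt).
$$
For $\nu(dt)=e^{-kt}dt$ with $k=\rho/\delta$, we have $\log(a/b)=\rho$ whenever $b=b(k)$ is finite. In this case write $x(\rho,\delta)=c/b$. For Lebesgue measure on $(-\infty,-M]$ and an effect $\delta'>0$, denote the three integrals by $(a',b',c')$. They are finite because $F$ has a finite mean. Put $\rho'=\log(a'/b')>0$ and $x'=c'/b'$.

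\head{Lemma A3.} Let $0<\delta_1<\delta_2$. Suppose that $b(k)<\infty$ on a neighbourhood of $[\rho'/\delta_2,\rho'/\delta_1]$ and that $x(\rho',\delta_1)<x'<x(\rho',\delta_2)$. Then $p(\delta,H)=p(\delta',H')$ for some $\delta\in[\delta_1,\delta_2]$ and $H,H'\in\cH\cap\cS_\sigma$.

{\bf Proof:} For a large $L$, describe a table by the three coordinates
$$
L(p_{01}+p_{11}),\qquad \log\frac{p_{10}+p_{11}}{p_{01}+p_{11}},\qquad \frac{p_{11}}{p_{01}+p_{11}},
$$
which determine it. Let $H'$ be the uniform distribution on $[-M-L,-M]$, convolved with the law of $\xi$. The coordinates of $p(\delta',H')$ tend to $(b',\rho',x')$ as $L\to\infty$.

Given $(y,\rho,\delta)$, put $k=\rho/\delta$ and $t_L=-k^{-1}\log\{Lkb(k)/y\}$. Then $ye^{-kt}/\{Lb(k)\}$ is a probability density on $(t_L,\infty)$. Let $H$ be its convolution with the law of $\xi$. Consider the box $|y-b'|\le\varepsilon$, $|\rho-\rho'|\le\varepsilon$, $\delta_1\le\delta\le\delta_2$, with $\varepsilon$ small. On it $t_L\to-\infty$ uniformly, so the coordinates of $p(\delta,H)$ converge uniformly to $(y,\rho,x(\rho,\delta))$.

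For large $L$, each coordinate of the difference between the two tables thus has opposite signs on the corresponding pair of opposite faces of the box. By the Poincar\'e--Miranda theorem, a continuous map with this property has a zero in the box. \hfill$\Box$

\head{Proof of Theorem 1(b):} Take $\sigma=0$ and $f_N(t)\propto\exp\min(2t+N,t,-t)$. Then $F_N(t)$ is within constant factors of $\exp\min(2t+N,t,0)$, uniformly in $N\ge1$. For bounded $\delta$ and $k=\rho/\delta$ in a compact subset of $(1,2)$, integration shows that $b$ is of exact order $e^{(k-1)N}$ and $c$ is of exact order $1$. Thus
$$
\log x(\rho,\delta)=-(\rho/\delta-1)N+O(1).
$$
Let $\delta'=1$ and $M=\vartheta N$, where $0<\vartheta<1$. On $[-N,0]$ the function $F_N$ is proportional to $e^t-e^{-N}/2$. Hence $\rho'\to1$ and $\log x'=-\vartheta N+O(1)$. If $1/2<\delta_1<1/(1+\vartheta)<\delta_2<1$, Lemma A3 applies for large $N$ and gives $C(F_N)\ge1/\delta_2$. This can be made arbitrarily close to $2$. \hfill$\Box$

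\head{Proof of Theorem 1(c):} For logistic $F$, the ratio $p_{10}/p_{01}$ determines $\delta$. Conversely, let $\pi_\delta(t)\in\mathbb R^4$ be the table given $\tau=t$. Suppose that its four coordinates are linearly independent functions for some $\delta>0$. Choose smooth compactly supported $\chi_1,\dots,\chi_4$ such that the vectors $\int\pi_\delta\chi_i$ form a basis. With $\phi$ the standard normal density, the equation
$$
\int\pi_{\delta'}\Big(\phi+\sum_ie_i\chi_i\Big)=\int\pi_\delta\,\phi
$$
has a solution $e\to0$ as $\delta'\downarrow\delta$. For small $e$ the function in brackets is positive and log-concave, and summing the four equations shows that it integrates to one. So $C(F)>1$.

If $C(F)=1$, there is therefore a linear relation for each $\delta>0$. Letting $t\to\pm\infty$ removes the concordant cells from it. Hence ${\rm logit}\,F(t+\delta)-{\rm logit}\,F(t)$ is free of $t$ for every $\delta$, and ${\rm logit}\,F$ is affine. \hfill$\Box$
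\medskip

We now consider the probit link. For $u,v,c>0$ put $a=u+c$, $b=v+c$ and $\rho=\log(a/b)$. Let $B(\kappa)$ be the right side of (\ref{BS}). With $m=\rho/(2\kappa)$ we have $a\phi(m+\kappa)=b\phi(m-\kappa)$, so
$$
B'(\kappa)=-2b\,\phi(m-\kappa).
$$
Thus $B$ decreases from $\min(a,b)$ to $0$, and (\ref{BS}) has a unique root $\kappa$. Let $m^*(u,v,c)=\rho/(2\kappa)$ at this root. The function $m^*$ is smooth, homogeneous of degree zero and antisymmetric in $(u,v)$, and
$$
\Lambda(p)=\sqrt2\,m^*\big(p_{10},p_{01},\min(p_{11},p_{00})\big).
$$
For $m>0$ and $k\ge0$, define the linear form $L_{m,k}(u,v,c)=w_1u-w_2v+w_3c$, where
$$
w_1=\frac1m\int_k^\infty y\phi(y+m)\,dy,\qquad w_2=\frac1m\int_k^\infty y\phi(y-m)\,dy,
$$
$$
w_3=1+w_1-w_2=\frac1m\int_0^ky\{\phi(y-m)-\phi(y+m)\}\,dy\ge0.
$$

\head{Lemma A4.} Let $u>v>0$ and $c>0$.
\begin{description}
\item (a) The minimum of $L_{m,k}(u,v,c)$ over $k\ge0$ is attained at $k=\rho/(2m)$ and has the sign of $m^*(u,v,c)-m$.
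\item (b) If $W\sim N(m,1)$, $m,k>0$ and $(a,b,c)$ is proportional to $E(e^{kW},e^{-kW},e^{-k|W|})$, then $m^*=m$ and $L_{m,k}(u,v,c)=0$.
\item (c) $m^*$ increases in $u$ and $c$ and decreases in $v$, and $|u\,\partial_um^*|+|v\,\partial_vm^*|+|c\,\partial_cm^*|\le3.1$.
\end{description}

{\bf Proof:} (a) We have $L_{m,k}=c+w_1a-w_2b$, so
$$
\partial_kL_{m,k}=(k/m)\,\phi(k+m)\,(be^{2km}-a).
$$
The minimum is therefore at $k=\rho/(2m)$. Since $w_1=\phi(k+m)/m-\Phi(-k-m)$ and $w_2=\phi(k-m)/m+\Phi(m-k)$, its value is $c-B(k)=B(\kappa)-B(k)$. This has the sign of $k-\kappa$, which is that of $m^*-m$.

(b) After division by $e^{k^2/2}$, the three expectations are $e^{km}$, $e^{-km}$ and $e^{km}\Phi(-k-m)+e^{-km}\Phi(m-k)$. So $\rho=2km$ and $\kappa=k$, and (a) applies.

(c) Differentiate the equation $\min_kL_{m,k}=0$ at $m=m^*$. The gradient of its left side in $(u,v,c)$ is $(w_1,-w_2,w_3)$, evaluated at $k=\kappa$. Its derivative in $m$ is $\kappa B'(\kappa)/m$. With $y=m-\kappa$ this gives
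$$
\nabla m^*=\frac{m}{2\kappa b\,\phi(y)}\,(w_1,-w_2,w_3),
$$
and the signs follow. By homogeneity, the sum in (c) equals $2|v\,\partial_vm^*|$. Let $\psi(y)=y\Phi(y)+\phi(y)$. Then $mw_2=\kappa\Phi(y)+\psi(y)$, and (\ref{BS}) yields
$$
\frac vb=\int_0^\infty(1-e^{-2\kappa x})\,\phi(x+y)\,dx\le\min\{\Phi(-y),\,2\kappa\psi(-y)\}.
$$
Therefore
$$
|v\,\partial_vm^*|\le\frac{\Phi(y)\Phi(-y)}{2\phi(y)}+\frac{\psi(y)\psi(-y)}{\phi(y)}.
$$
The right side is even in $y$. For $y\ge0$, the Mills ratio bounds $y/(1+y^2)\le\Phi(-y)/\phi(y)\le\sqrt{\pi/2}$ and the inequality $\psi(y)\le y+0.4$ show that it is at most $0.63+(y+0.4)/(1+y^2)\le1.53$. \hfill$\Box$

\head{Proof of Theorem 2(a):} Put $m=\delta/\sqrt2$ and
$$
S=\sqrt2\,\tau+m+\frac{\epsilon^A+\epsilon^B}{\sqrt2},\qquad W=m+\frac{\epsilon^A-\epsilon^B}{\sqrt2}.
$$
These variables are independent, $W\sim N(m,1)$, $Y^A=I(S+W>0)$ and $Y^B=I(S-W>0)$. Let $g$ be the density of $S$, which is positive and continuous. Given $S=s$, the cells $10$, $01$ and $11$ have probabilities
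$$
K(s)=(K_{10},K_{01},K_{11})(s)=\big(\Phi(m-|s|),\ \Phi(-m-|s|),\ P(|W|<s)\big).
$$
Replacing $S$ by $-S$ exchanges $p_{11}$ and $p_{00}$ and keeps the other cells.

The ratio $K_{10}/K_{01}$ increases strictly to infinity with $|s|$. The ratio $K_{11}/K_{01}$ is zero for $s\le0$ and increasing for $s>0$. Hence, for all $m'>0$ and $k\ge0$,
\begin{equation}
\frac{L_{m',k}(K(s))}{K_{01}(s)}\ \mbox{ decreases strictly from $\infty$ on $s\le0$ and increases strictly to $\infty$ on $s\ge0$.}\label{shape}
\end{equation}
Write $\ell_k(s)=L_{m,k}(K(s))$. Then
\begin{equation}
\int\ell_k(s)e^{-ks}\,ds=0.\label{orth}
\end{equation}
For $k>0$ this follows from Lemma A4(b), because $\int_{-w}^\infty e^{-ks}ds=e^{kw}/k$. For $k=0$ it follows from $w_3=0$, $\int K_{10}=2mw_2$ and $\int K_{01}=2mw_1$. By (\ref{shape}) and (\ref{orth}), $\ell_k$ has exactly two zeros $s_1(k)<0<s_2(k)$. They are continuous in $k$, and $\ell_k$ is negative between them and positive outside.

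As $H\in\cH$, the density $g$ is log-concave. Define the continuous function
$$
\gamma(k)=\frac{\log g(s_1(k))-\log g(s_2(k))}{s_2(k)-s_1(k)}.
$$
Since $s_1(0)=-s_2(0)$, we may assume $\gamma(0)\ge0$, replacing $S$ by $-S$ if necessary. As $k\to\infty$ we have $\ell_k(1)\to K_{11}(1)>0$. So for large $k$, $s_2(k)<1$ and, by concavity, $\gamma(k)\le\log g(1)-\log g(2)$. It follows that $\gamma(k)=k$ for some $k\ge0$.

For this $k$, a positive multiple $g_0$ of $e^{-ks}$ agrees with $g$ at $s_1(k)$ and $s_2(k)$. By log-concavity, $g\ge g_0$ between these points and $g\le g_0$ outside. Thus
$$
L_{m,k}(p_{10},p_{01},p_{11})=\int\ell_k\,(g-g_0)\le0.
$$
Because $w_3\ge0$, this remains true with $\min(p_{11},p_{00})$ in place of $p_{11}$. Lemma A4(a) gives $\Lambda(p)\le\sqrt2\,m=\delta$. \hfill$\Box$

\head{Proof of Theorem 2(b):} Keep the notation above, and put $\eta=1/(1+2\sigma^2)$ and $m'=m/\sqrt{1+\eta}=m/C_\sigma$. We first check that $g(s)e^{\eta s^2/2}$ is log-convex. Let $X=\sqrt2\,\tau+m$. If $\sigma=0$, this function is proportional to $E\exp(sX-X^2/2)$. If $\sigma>0$, the density of $X$ is $e^{-x^2/(4\sigma^2)}q(x)$ with $q$ log-convex, and completing the square gives
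$$
g(s)e^{\eta s^2/2}\propto E\,q\big((1-\eta)s+\sqrt{1-\eta}\,Z\big),\qquad Z\sim N(0,1).
$$
In both cases it is a mixture of log-convex functions, and so is log-convex.

This property is invariant under $S\mapsto-S$. By Lemma A4(a), it therefore suffices to prove that
\begin{equation}
\int L_{m',k}(K(s))\,g(s)\,ds\ge0\qquad\mbox{for all }k\ge0.\label{up}
\end{equation}

Suppose first that $g$ is the $N(\mu,1/\eta)$ density with $\mu\le0$. Then
$$
T(w):=P(S>-w)=e^{-\eta w^2/2}\int_0^\infty e^{\eta(y-\mu)w}g(y)\,dy,
$$
and all the exponents $\eta(y-\mu)$ are positive. Also
$$
(p_{10}+p_{11},\ p_{01}+p_{11},\ p_{11})=E\big(T(W),\ T(-W),\ T(-|W|)\big).
$$
The measure $e^{-\eta w^2/2}\phi(w-m)\,dw$ is proportional to the law of $W'/\sqrt{1+\eta}$, where $W'\sim N(m',1)$. So the last vector is a positive mixture of the vectors in Lemma A4(b), with $m'$ in place of $m$. By Lemma A4(a), every $L_{m',k}$ is nonnegative on the corresponding triples $(u,v,c)$. This proves (\ref{up}) for $\mu\le0$. Changing $\mu$ to $|\mu|$ keeps $p_{10}$ and $p_{01}$ and does not decrease $p_{11}$, so (\ref{up}) holds for every $\mu$.

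Now take a general $g$. By (\ref{shape}), either $L_{m',k}(K(s))$ is nonnegative everywhere, and (\ref{up}) is clear, or it is negative exactly between two zeros. In the second case choose $g_0(s)=\exp(c_0+c_1s-\eta s^2/2)$ to agree with $g$ at these zeros. By log-convexity, $g\le g_0$ between them and $g\ge g_0$ outside. The integral in (\ref{up}) is then at least its value for $g_0$, which is nonnegative by the normal case. \hfill$\Box$

\head{Proof of Theorem 2(c):} We use Lemma A3. Here $b(k)<\infty$ for all $k>0$. An exponential measure for $\tau$ induces an exponential measure for $S$, so Lemma A4(b) gives
$$
x(\rho,\delta)=e^\rho\,\Phi(-\kappa-m)+\Phi(m-\kappa),\qquad m=\frac{\delta}{\sqrt2},\quad\kappa=\frac{\rho}{\sqrt2\,\delta}.
$$
Fix $\delta_2$ with $\delta'/C_\sigma<\delta_2<\delta'/K$, and let $M\to\infty$. With $\varsigma^2=1+\sigma^2$ we have $b'=\varsigma\psi(-M/\varsigma)$ and $a'=\varsigma\psi((\delta'-M)/\varsigma)$. Since $\psi(-y)\sim\phi(y)/y^2$, it follows that $\rho'\sim\delta'M/\varsigma^2$ and $\log b'\sim-M^2/(2\varsigma^2)$.

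Both responses equal one only if $t+\xi+(\epsilon^A+\epsilon^B+\delta')/2>0$. Hence $\log c'\le-(1+o(1))M^2/(1+2\sigma^2)$. We conclude that
$$
\log x'\le-\frac{(1+o(1))M^2}{2(1+\sigma^2)(1+2\sigma^2)},\qquad
\log x(\rho',\delta_2)\ge-\frac{(1+o(1))(\delta'/\delta_2)^2M^2}{4(1+\sigma^2)^2}.
$$
As $(\delta'/\delta_2)^2<C_\sigma^2=2(1+\sigma^2)/(1+2\sigma^2)$, we have $x'<x(\rho',\delta_2)$ for large $M$. Fix such an $M$. Since $x(\rho',\delta_1)\to0$ as $\delta_1\to0$, Lemma A3 applies. \hfill$\Box$

\head{Proof of Theorem 3:} By (F3) we may work with $F(t)=\exp(-e^{-t})$, with $p_{11}$ in place of $p_{00}$. Use the notation of Lemma A3 with $\sigma=0$, and let ${\cal L}(s)=\int\exp(-se^{-t})\,\nu(dt)$. Then
$$
(a,b,c)=\big({\cal L}(e^{-\delta}),\ {\cal L}(1),\ {\cal L}(1+e^{-\delta})\big),\qquad r=\frac{\log(a/c)}{\log(b/c)}.
$$
For $\nu=H$, the decreasing function $\log{\cal L}$ is convex in $s$ by H\"older's inequality. It is concave in $\log s$ by (F1), because ${\cal L}(e^y)=EF(\tau-y)$. Comparing chords with the common endpoint $s=1+e^{-\delta}$ on these two scales gives
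$$
e^\delta\le r\le r_0(\delta):=\frac{\log(1+e^\delta)}{\log(1+e^{-\delta})}.
$$
With $y=e^\delta/(1+e^\delta)$,
$$
0<\frac{d}{d\delta}\log r_0(\delta)=\int_0^1\{y^z+(1-y)^z\}\,dz\le\int_0^12^{1-z}dz=\frac1{\log2},
$$
with equality at $\delta=0$. As $r_0(0)=1$, this proves the stated bounds, and hence $C(F)\le1/\log2$.

Let $1<K<1/\log2$. Choose $\delta_2$ so small that $\delta':=K\delta_2<\log r_0(\delta_2)$, and then $\delta_1>0$ with $\log r_0(\delta_1)<\delta'$. For $\nu(dt)=e^{-kt}dt$ we have ${\cal L}(s)=\Gamma(k)s^{-k}$, so $r=r_0(\delta)$. For Lebesgue measure on $(-\infty,-M]$ with effect $\delta'$ we have $\log{\cal L}(s)\sim-se^M$, so $r\to e^{\delta'}$ as $M\to\infty$. For fixed $\rho>0$, the quantity $r=1+\rho/\log(1/x)$ increases with $x=c/b$. Thus Lemma A3 applies for large $M$ and gives $C(F)\ge K$. \hfill$\Box$

\head{Proof of Theorem 4:} By continuity, $\hat\Lambda\to\Lambda(p)$ almost surely, so (a) follows from Theorem 2(a) and (b). By Theorem 2(c), there are two models with the same table and with effects satisfying $\lambda'>K^2\lambda>0$. The intervals $[\lambda/K,K\lambda]$ and $[\lambda'/K,K\lambda']$ are disjoint, and $\tilde\lambda$ has the same distribution in both models. This gives (b). \hfill$\Box$

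\head{Proof of Theorem 5:} By Theorem 2,
$$
|\Lambda(p)-\lambda|\le(1-1/C_\sigma)|\lambda|\le|\lambda|/(2+4\sigma^2).
$$
The numerical bound in Lemma A4(c) extends to $u\le v$ by antisymmetry and continuity. Hence $\Lambda$ is Lipschitz in the logarithms of the four cells, in the maximum norm, with constant $3.1\sqrt2<5$. This proves the inequality. The rate follows because $\hat p_{jk}/p_{jk}$ has mean one and variance at most $1/N_n$. \hfill$\Box$

\head{Proof of Theorem 6:} Let $\lambda>0$. We first show that every table $p(\lambda,H)$, with $H$ arbitrary, is produced by a normal working model. For each $s\ge0$, the function $\mu\mapsto EF(\mu+sZ)$ increases strictly from $0$ to $1$. So unique $\mu(s)$ and $\lambda(s)>0$, continuous in $s$, reproduce the two margins. At $s=0$ the fitted cell $11$ is $EU\,EV$, which is at most $p_{11}$ because $U$ and $V$ both increase with $\tau$. The fitted cell $01$ is at most the expectation of $F(1-F)$ under $N(\mu(s),s^2)$, which tends to zero as $s\to\infty$. So the fitted cell $11$ tends to $EV>p_{11}$, and some $s$ gives an exact fit.

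(a) The working model contains the true table. Hence the Kullback--Leibler divergence from $\hat p$ to the fitted table tends to zero, and the fitted table tends to $p$, almost surely. In particular $\hat\lambda_H>0$ eventually. The fitted cell $01$ stays bounded away from zero. It is at most $\sup_tF(t)\{1-F(t+\hat\lambda_H)\}$, so $\hat\lambda_H$ is bounded. It is also at most the fitted expectation of $F(1-F)$, so by (F1) the fitted distributions are relatively compact in $\cH$. Each limit point $(\lambda',H')$ satisfies $p(\lambda',H')=p(\lambda,H)$ and $H'\in\cH$. Therefore $1/C(F)\le\lambda'/\lambda\le C(F)$.

(b) Let $H$ be the equal mixture of the uniform distributions on $[-M,1-M]$ and $[-M,L]$, which is unimodal. Let $L\to\infty$ and then $M\to\infty$. Then $p_{11}$ and $p_{00}$ tend to $1/2$, while $p_{10}\to0$ and $p_{01}/p_{10}\to0$. Fix $m>K\lambda/\sqrt2$, and let $(u,v,c)$ be the triple of Lemma A4(b) with this $m$ and $k=1$. For suitable $M$ and $L$,
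$$
p_{01}/p_{10}\le v/u,\qquad \min(p_{11},p_{00})/p_{10}\ge c/u.
$$
By Lemma A4(c), $\Lambda(p)\ge\sqrt2\,m>K\lambda$. By Theorem 2(a), the normal model that fits $p$ has an effect $\lambda'\ge\Lambda(p)$. \hfill$\Box$

\section*{References}
\begin{description}
\item Black, F., Scholes, M., 1973. The pricing of options and corporate liabilities. {\sl Journal of Political Economy.} {\bf 81}, 637--654.
\item Botosaru, I., Loh, I., Muris, C., 2026. An adversarial approach for models with a linear-in-measures representation: identification, computation, and inference. arXiv:2609.32076.
\item Chamberlain, G., 1980. Analysis of covariance with qualitative data. {\sl Review of Economic Studies.} {\bf 47}, 225--238.
\item Chamberlain, G., 2010. Binary response models for panel data: identification and information. {\sl Econometrica.} {\bf 78}, 159--168.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., Newey, W., 2013. Average and quantile effects in nonseparable panel models. {\sl Econometrica.} {\bf 81}, 535--580.
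\item Davezies, L., D'Haultf{\oe}uille, X., Mugnier, M., 2023. Fixed-effects binary choice models with three or more periods. {\sl Quantitative Economics.} {\bf 14}, 1105--1132.
\item Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\sl Geometric and Functional Analysis.} {\bf 23}, 532--569.
\item Fradelizi, M., Gu\'edon, O., 2004. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. {\sl Discrete and Computational Geometry.} {\bf 31}, 327--335.
\item Gao, W., Bergsma, W., Yao, Q., 2017. Estimation for dynamic and static panel probit models with large individual effects. {\sl Journal of Time Series Analysis.} {\bf 38}, 266--284.
\item Heagerty, P.J., Kurland, B.F., 2001. Misspecified maximum likelihood estimates and generalised linear mixed models. {\sl Biometrika.} {\bf 88}, 973--985.
\item Heckman, J., 1978. Dummy endogenous variables in a simultaneous equation system. {\sl Econometrica.} {\bf 46}, 931--959.
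\item Honor\'e, B.E., Tamer, E., 2006. Bounds on parameters in panel dynamic discrete choice models. {\sl Econometrica.} {\bf 74}, 611--629.
\item H\"usler, J., Reiss, R.-D., 1989. Maxima of normal random vectors: between independence and complete dependence. {\sl Statistics and Probability Letters.} {\bf 7}, 283--286.
\item {\it H\"usler--Reiss meet Black--Scholes.} Preprint, arXiv:2612.44673.
\item Karlin, S., Studden, W.J., 1966. {\sl Tchebycheff Systems: With Applications in Analysis and Statistics.} Interscience, New York.
\item Lov\'asz, L., Vempala, S., 2007. The geometry of logconcave functions and sampling algorithms. {\sl Random Structures and Algorithms.} {\bf 30}, 307--358.
\item Manski, C.F., 1987. Semiparametric analysis of random effects linear models from binary panel data. {\sl Econometrica.} {\bf 55}, 357--362.
\item McCulloch, C.E., Neuhaus, J.M., 2011. Misspecifying the shape of a random effects distribution: why getting it wrong may not matter. {\sl Statistical Science.} {\bf 26}, 388--402.
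\item Neuhaus, J.M., Kalbfleisch, J.D., Hauck, W.W., 1994. Conditions for consistent estimation in mixed-effects models for binary matched-pairs data. {\sl Canadian Journal of Statistics.} {\bf 22}, 139--148.
\item Saumard, A., Wellner, J.A., 2014. Log-concavity and strong log-concavity: a review. {\sl Statistics Surveys.} {\bf 8}, 45--114.
\item Wang, J., Gao, W., Tang, M.-L., 2017. Estimation of treatment effects for heterogeneous matched pairs data with probit models. arXiv:1711.02288.
\item Zhu, Y., 2023. New possibilities in identification of binary choice models with fixed effects. arXiv:2206.10475.
\end{description}
\end{document}
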